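# Maximum coverage with overlapping budgets: how far negatively correlated rounding can be beaten

Claude

*Autonomous unpublished manuscript*

## Abstract

*Srinivasan's distributions on level-sets give the approximation ratio $\alpha_s=1-(1-1/s)^s$ for maximum coverage when each element lies in at most $s$ sets, the sets have unit cost, and the sets are divided into disjoint families with separate budgets. The same ratio is attainable when the families overlap. We determine the order of the best possible improvement when each set belongs to at most $d$ families. For every fixed $s\ge2$ and $d\ge 2$, we give a randomized polynomial-time algorithm with ratio $\alpha_s+\Omega\big(((\log d)/d)^{s/(s+2)}\big)$. Assuming the Unique Games Conjecture, we show that a ratio of $\alpha_s+O\big(((\log d)/d)^{s/(s+2)}\big)$ is NP-hard to achieve for all large $d$. The implied constants depend only on $s$. For vertex coverage in graphs, the threshold under the conjecture is thus $3/4+\Theta(\sqrt{(\log d)/d})$.*

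## 1. Introduction

We prove matching bounds on how much can be gained over negatively correlated rounding for the following problem, which we call $\mathrm{Cover}(s,d)$. We are given elements $e$ with weights $w_e\ge0$, and a list of sets such that each element lies in at most $s$ of them. We are also given families $\mathcal S_b$ of these sets, with integer budgets $L_b\geq1$. Each set belongs to at most $d$ families. A collection of sets is *feasible* if each member can be charged to a family containing it, with at most $L_b$ members charged to $\mathcal S_b$. We seek a feasible collection covering the largest weight. The feasible collections are the independent sets of a transversal matroid.

Identify an element $e$ with the collection of sets that contain it, and define
$$F_e(x)=1-\prod_{i\in e}(1-x_i),\qquad \alpha_s=1-(1-1/s)^s .$$
The case $d=1$ is the multiple-budget problem of Srinivasan [22, §3.2]. He rounds a solution $x$ of the natural linear programming (LP) relaxation to a feasible collection whose indicators $X_i$ satisfy:

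**(P1)** $\Pr[X_i=1]=x_i$ for all $i$;

**(P2)** $\Pr[\bigwedge_{i\in T}(X_i=0)]\le\prod_{i\in T}(1-x_i)$ for all $T$.

Then $e$ is covered with probability at least $F_e(x)\ge\alpha_s\min\{1,\sum_{i\in e}x_i\}$, which gives the ratio $\alpha_s$. Pipage rounding gives the same ratio [1, 3]. Chekuri, Vondrák and Zenklusen [4] showed that any point of any matroid polytope can be rounded in polynomial time to an independent set satisfying (P1) and (P2). So $\alpha_s$ is attainable for every $d$.

With a single budget and $s=2$, semidefinite programming (SDP) does better than $\alpha_2=3/4$ [7], and reaches about $0.92$ [15, 19]. Similar methods handle a constant number of disjoint budgets for Max-Cut [14]. Under a matroid constraint, $3/4$ has remained the general guarantee [9]; see [20, 21] for recent work on SDP relaxations and instance-dependent improvements. We know of no earlier ratio above $\alpha_s$ for $\mathrm{Cover}(s,d)$ with $d\ge2$.

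We show that the possible improvement is governed by
$$\Gamma=\Gamma(s,d)=\Big(\frac{\ln d}{d}\Big)^{s/(s+2)} .$$

**(a). A lower bound.** Assume the Unique Games Conjecture (UGC) [11]. For each $s\ge2$ and all large $d$, we show that $\mathrm{Cover}(s,d)$ is NP-hard to approximate within $\alpha_s+O(\Gamma)$; see Theorem 2.1. (A proof of the UGC has been announced [18]. We keep it as an explicit hypothesis.) The earlier lower bounds that we know of concern a single budget and do not depend on $d$. They are about $0.929$ for $s=2$ under the UGC [2], $7/8$ for $s=3$ [5], and $1-1/\mathrm e$ in the limit of large $s$ [6]. For comparison, $\alpha_3=19/27$.

The reduction follows the framework of [12] and uses the invariance principle [10, 16]. Comparing a point with $d$ noisy copies of itself is an idea from the work of Louis, Raghavendra and Vempala on vertex expansion [13]. Here the copies serve as budgets.

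**(b). A matching algorithm.** For all fixed $s,d\ge2$, we achieve the ratio $\alpha_s+\Omega(\Gamma)$ in expectation; see Theorem 3.1. As in Håstad's algorithm for binary constraints [8], we use Gaussian projections of SDP vectors to perturb a vector of probabilities. The main work is to construct large enough perturbations that respect all the budgets. The result is then rounded using (P1) and (P2).

Informally, the exponent arises as follows. On an element where the analysis giving $\alpha_s$ is tight to within $\eta$, the $s$ centered SDP vectors have a sum of length $O(\sqrt\eta)$. Waves of frequency $\omega\approx\eta^{-1/2}$, evaluated at these vectors, are therefore correlated at order $s$. The budgets allow such a wave an amplitude of about $\omega\sqrt{(\ln d)/d}$. The gain is the $s$th power of this amplitude, and it equals $\eta$ when $\eta\approx\Gamma$.

We prove (a) in §2 and (b) in §3. Notation introduced in either section is local to it. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $s$.

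## 2. The lower bound

**Theorem 2.1** *Assume the UGC. For every $s\ge2$ there are $C_s$ and $d_s$ such that the following is NP-hard for each fixed $d\ge d_s$: given an instance of $\mathrm{Cover}(s,d)$ of total weight $1$, distinguish optimum at least $1-C_s\Gamma$ from optimum at most $\alpha_s+C_s\Gamma$.*

A *unique game* is a bipartite graph $(U,V,E)$ with a permutation $\pi_{uv}$ of $[R]=\{1,\dots,R\}$ on each edge. Labels $k_u,k_v\in[R]$ satisfy the edge if $\pi_{uv}(k_v)=k_u$. The UGC states that for each $\delta>0$ there is an $R$ for which it is NP-hard to distinguish games where a $1-\delta$ fraction of the edges can be satisfied from games where at most a $\delta$ fraction can.

Let $p=1/s$, and let $\mu$ be the product measure on $\{0,1\}^R$ with bias $p$. Norms and inner products of functions on the cube refer to $\mu$. An *$a$-copy* of $z$ keeps each coordinate with probability $a$ and resamples it otherwise, independently. We write $T_af(z)$ for the mean of $f$ at an $a$-copy of $z$.

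We view $f$ as a multilinear polynomial in the standardized coordinates, so that $T_a$ multiplies its degree-$n$ part by $a^n$. The influence $\mathrm{Inf}_k(f)$ is the expected variance of $f$ in coordinate $k$ given the other coordinates. On Gaussian space, $T_a$ denotes the Ornstein–Uhlenbeck operator, which acts on multilinear polynomials in the same way. We use two known results.

**(T1) Hypercontractivity** (see [17]). On Gaussian space, $\|T_af\|_{q'}\le\|f\|_q$ if $1<q\le q'$ and $a^2\le(q-1)/(q'-1)$.

**(T2) Invariance** ([16], [10, §3]). Fix a finitely supported random vector in $\mathbb R^n$ whose coordinates have mean $0$ and variance $1$. Also fix a Lipschitz function $\Psi:\mathbb R^n\to\mathbb R$ and a degree $D$. Take $R$ independent copies of the vector, and let $Y_j\in\mathbb R^R$ list their $j$th coordinates. Let $Q_1,\dots,Q_n$ be multilinear polynomials of degree at most $D$, with $2$-norm at most $1$ and all influences at most $\tau$. If the vector is replaced by a centered Gaussian vector with the same covariance, then $\mathbf E[\Psi(Q_1(Y_1),\dots,Q_n(Y_n))]$ changes by an amount that tends to $0$ with $\tau$, uniformly in $R$ and the $Q_j$.

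### 2.1. The reduction

Let $d$ be large and let $\eta\in[\Gamma,2\Gamma]$ be rational. Put
$$\lambda=1-s/d,\qquad \varrho=\lambda(1-\eta)^2 .$$
A *star* is a tuple $(z;z^1,\dots,z^d)$ of points of the cube, and $z$ is its *center*. In a random star, $z\sim\mu$ and the $z^n$ are independent $\lambda$-copies of $z$. Choose an integer $M=M(s,d,R)$ for which all the counts below are integers.

**Sets and families.** Each $v\in V$ has a *block* of $M$ sets. They are labeled by stars, and each star is used $M$ times its probability. For each point $z'$, the block has a family with budget $Mp\,\mu(z')$. This family consists of the block's sets for which $z'\in\{z^1,\dots,z^d\}$. Thus each set is in at most $d$ families.

**Elements.** Consider the following experiment.

1. Pick $u\in U$ with probability proportional to its degree.
2. Color $[R]$ uniformly at random with $s$ colors. Let $\xi_j\in\{0,1\}^R$ be the indicator of color $j$.
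3. Independently for each $j\in[s]$, pick a random edge $uv_j$ at $u$, then a $\varrho$-copy $z_j$ of $\xi_j\circ\pi_{uv_j}$, and then a uniformly random set with center $z_j$ in the block of $v_j$.

Each outcome is an element. It lies in exactly the sets picked, and its weight is its probability. For fixed $s,d,R$, the construction takes polynomial time.

**Lemma 2.1** *For each $k\in[R]$, the sets of a block whose centers have $z_k=1$ form a feasible collection, which exhausts all the budgets of the block.*

**Proof.** Condition a random star on $z_k=1$. The bits $z_k^1,\dots,z_k^d$ are independent, and each is $0$ with probability $(s-1)/d$. They are all $1$ with probability at most $\exp(1-s)\le p$. They are all $0$ with probability at most $1-p$.

Hence there is a randomized rule, reading only these bits, that selects an index $n$ with $\Pr[z^n_k=1]=p$. The other coordinates of $z^n$ are independent of these bits and of the rule, so $z^n\sim\mu$. There are $Mp$ sets to be charged. The rule therefore charges them fractionally so that every budget is met exactly. Integrality of bipartite flows gives an integral charging. □

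Suppose that a labeling satisfies a $1-\delta$ fraction of the edges. In block $v$, take the collection of Lemma 2.1 with $k=k_v$. An element is covered if its $s$ edges are satisfied and, for $j$ the color of $k_u$, coordinate $k_{v_j}$ of $z_j$ is not resampled. So the optimum is at least
$$1-s\delta-(1-\varrho)\ \ge\ 1-s\delta-3\eta. \tag{1}$$

### 2.2. Analysis

For a function $h$ on the cube and a random star, define
$$N(h)=\mathbf E\Big[\max_{n\in[d]}|h(z^n)-T_\lambda h(z)|\Big].$$
Call $f:\{0,1\}^R\to[0,1]$ *admissible* if
$$|\langle f-p,\,T_\lambda h\rangle|\le N(h)\quad\text{for all }h. \tag{2}$$
Taking $h=1$ shows that an admissible $f$ has mean $p$. Admissibility is preserved by permuting coordinates and by averaging.

Fix an optimal collection. By Lemma 2.1 and the matroid property, we may enlarge it until it exhausts all budgets. Let $f_v(z)$ be the fraction of the sets with center $z$ in block $v$ that are chosen.

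We claim that $f_v$ is admissible. Pick a uniformly random set of the block. Let $I$ indicate that it is chosen, and if so, let $z^*\in\{z^1,\dots,z^d\}$ name the family it is charged to. Since the budgets are exhausted,
$$\mathbf E[I\,h(z^*)]=p\,\mathbf E[h]=\langle p,T_\lambda h\rangle .$$
Also $\mathbf E[I\,T_\lambda h(z)]=\langle f_v,T_\lambda h\rangle$. Subtracting gives (2).

**Lemma 2.2** *For every large $d$ and every $t\in(0,1/2]$ there is a $\tau>0$, independent of $R$, with the following property. If $f$ is admissible and all influences of $T_\lambda f$ are at most $\tau$, then*
$$\big\|T_{\lambda(1-t)^2}(f-p)\big\|_s\le5s\sqrt{\frac{\ln d}{td}} .$$

**Proof.** Put $a=1-t$, $\phi=T_{\lambda a^2}(f-p)$, $s'=s/(s-1)$ and $\gamma_0=s\sqrt{2(\ln d)/(td)}$. Since $|\phi|\le1$, we may assume that $\gamma_0\le1$.

Let $\phi^*=|\phi|^{s-2}\phi$. This is an $(s-1)$-Lipschitz function of $\phi$, so its influences are at most $s^2\tau$. Let $Q$ be the part of $T_a\phi^*$ of degree at most $D$; the remainder has $2$-norm at most $a^D$. Note that $N$ is subadditive and that $N(h)\le2d\|h\|_2$. Applying (2) to $h=T_{a^2}\phi^*$, we get
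$$\|\phi\|_s^s\le N(T_aQ)+2da^D. \tag{3}$$
We also have $\|Q\|_{s'}\le\|\phi^*\|_{s'}+a^D=\|\phi\|_s^{s-1}+a^D$.

Next we bound the Gaussian counterpart of $N(T_aQ)$. The star becomes $(G;G^1,\dots,G^d)$, where $G^n=\lambda G+\sqrt{1-\lambda^2}\,Y^n$ and $G,Y^1,\dots,Y^d$ are independent standard Gaussian vectors. Condition on $G$, and let
$$Q_G(y)=Q\big(a\lambda G+\sqrt{1-a^2\lambda^2}\,y\big).$$
Then $T_{\lambda a}Q(G)=\mathbf E[Q_G]$ and $T_aQ(G^n)=T_\gamma Q_G(Y^n)$, where
$$\gamma^2=\frac{a^2(1-\lambda^2)}{1-a^2\lambda^2}\le\frac{2s}{td}.$$

Let $q=\ln d$ and $\gamma'=\gamma\sqrt{(q-1)(s-1)}\le\gamma_0$. Factor $T_\gamma=T_{1/\sqrt{q-1}}\,T_{\gamma'}\,T_{1/\sqrt{s-1}}$. By (T1), the right factor is a contraction from $L^{s'}$ to $L^2$, and the left factor is a contraction from $L^2$ to $L^q$. The middle factor multiplies the $2$-norm of a mean-zero function by at most $\gamma'$. Hence
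$$\mathbf E\Big[\max_n\big|T_\gamma Q_G(Y^n)-\mathbf E[Q_G]\big|\ \Big|\ G\Big]\le d^{1/q}\,\big\|T_\gamma Q_G-\mathbf E[Q_G]\big\|_q\le\mathrm e\,\gamma_0\|Q_G\|_{s'} .$$
Averaging over $G$, the Gaussian counterpart of $N(T_aQ)$ is at most $\mathrm e\gamma_0$ times the Gaussian $s'$-norm of $Q$.

Now fix $D$ and let $\tau\to0$. By (T2), the difference between $N(T_aQ)$ and its Gaussian counterpart tends to $0$. The Gaussian $s'$-norm of $Q$ also exceeds $\|Q\|_{s'}$ by at most a vanishing amount. To see this, apply (T2) to $\min\{|\cdot|,L\}^{s'}$ for a large $L$; the truncation error is controlled because the Gaussian fourth moment of $Q$ is at most $9^D$, by (T1).

Taking first $D$ large and then $\tau$ small, we conclude from (3) that $\|\phi\|_s^s\le\mathrm e\gamma_0\|\phi\|_s^{s-1}$ up to an arbitrarily small additive error. So $\|\phi\|_s\le3\gamma_0$. □

**Lemma 2.3** *For every large $d$ there is a $\tau>0$, independent of $R$, such that if $f$ is admissible and all influences of $T_\lambda f$ are at most $\tau$, then*
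$$\mathbf E\Big[\prod_{j=1}^s\big(1-T_\varrho f(\xi_j)\big)\Big]\ge(1-p)^s-O(\Gamma).$$

**Proof.** Let $\phi=T_\varrho(f-p)$. It suffices to show that $\mathbf E[\prod_{j\in J}\phi(\xi_j)]=O(\Gamma)$ for each nonempty $J\subseteq[s]$. Each $\xi_j$ has law $\mu$, so this expectation is zero when $|J|=1$. For $J=[s]$, Hölder's inequality and Lemma 2.2 with $t=\eta$ give the bound
$$\|\phi\|_s^s=O\Big(\Big(\frac{\ln d}{\eta d}\Big)^{s/2}\Big)=O(\Gamma).$$

Suppose that $2\le|J|<s$. Let $K=\lceil2\log_2d\rceil$, and let $\phi^{\le K}$ be the part of $\phi$ of degree at most $K$. Lemma 2.2 with $t=1/K$ gives
$$\|\phi^{\le K}\|_2\le\|(f-p)^{\le K}\|_2=O\big((\ln d)/\sqrt d\big),$$
because $(\lambda(1-1/K)^2)^{-K}=O(1)$.

Fix $j\in J$, and condition on the $\xi_{j'}$ with $j'\in J\setminus\{j\}$. There are $n\ge2$ colors outside $J\setminus\{j\}$. A coordinate of $\xi_j$ thus has expected conditional variance $(1-1/n)/s$, which is at least half its variance. The conditional means of the standardized coordinates are therefore independent, centered, and of variance at most $1/2$. It follows that the conditional mean of $(\phi-\phi^{\le K})(\xi_j)$ has $2$-norm at most $2^{-K/2}\le1/d$.

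We can thus replace $\phi$ by $\phi^{\le K}$ in two of the factors, one after the other. Each replacement costs at most $1/d$, since the product of the other factors has $2$-norm at most $1$. So the expectation has absolute value at most
$$\|\phi^{\le K}\|_2^2+2/d=O((\ln d)^2/d)=O(\Gamma).\qquad□$$

**Proof of Theorem 2.1.** For $u\in U$, let $f_u(\xi)$ be the average of $f_v(\xi\circ\pi_{uv})$ over the edges $uv$. Each $f_u$ is admissible, and the uncovered weight is $\mathbf E[\prod_j(1-T_\varrho f_u(\xi_j))]$.

Take $\tau$ from Lemma 2.3, and call $u$ *special* if $\mathrm{Inf}_k(T_\lambda f_u)>\tau$ for some $k$. Give a special $u$ such a label $k$. Give each $v$ a random label from $\{k:\mathrm{Inf}_k(T_\lambda f_v)\ge\tau/2\}$, if this list is nonempty. The influences of $T_\lambda f_v$ sum to at most $\max_nn\lambda^{2n}\le d$, so the list has at most $2d/\tau$ members.

Influences are convex and at most $1$. Hence, for at least a $\tau/2$ fraction of the edges $uv$ at a special $u$, the list of $v$ contains the label that satisfies the edge. If $u$ is special with probability at least $\eta$, some labeling therefore satisfies an $\eta\tau^2/(4d)$ fraction of the edges.

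Choose $\delta<\min\{\eta\tau^2/(4d),\eta/s\}$. If at most a $\delta$ fraction of the edges can be satisfied, then $u$ is special with probability less than $\eta$. Lemma 2.3 then bounds the optimum by $\alpha_s+O(\Gamma)$. Together with (1), this proves the theorem. □

## 3. The matching algorithm

**Theorem 3.1** *For every $s\ge2$ there is a $c_s>0$ such that, for each fixed $d\ge2$, $\mathrm{Cover}(s,d)$ has a randomized polynomial-time algorithm whose output is feasible and has expected value at least $(\alpha_s+c_s\Gamma)$ times the optimum.*

We may assume that $d$ is large, since an instance for one value of $d$ is also an instance for all larger values. We use four positive constants
$$\rho\gg\tau\gg\beta_0\gg\zeta .$$
Each is sufficiently small in terms of $s$ and its predecessors, and $d$ is large in terms of all four. The notation $o(\cdot)$ refers to $d\to\infty$ with these constants fixed. Define
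$$\kappa=\sqrt{\frac{\tau\ln d}{20s^3d}},\qquad\omega=\zeta\kappa^{-s/(s+2)},\qquad\epsilon=\omega\kappa,\qquad\theta=\zeta^{s-1}\kappa^{(s-2)/(s+2)} .$$
The gain we aim for is of order $\epsilon^s$, which is a constant multiple of $\Gamma$. We record that
$$\omega^2\epsilon^s=\zeta^{s+2},\qquad\kappa\theta=\epsilon^s/\zeta,\qquad\epsilon^{2s}\le\kappa^2,\qquad\epsilon,\theta\le\zeta. \tag{4}$$
As is customary, we ignore the exponentially small errors in solving an SDP and in computing with real numbers.

### 3.1. The relaxation

Assume that $L_b\le|\mathcal S_b|$, and add $L_b$ new empty sets to each family $\mathcal S_b$. We can then require every budget to be met exactly.

The SDP has a unit vector $\mathbf 1$, a vector $\mathbf y_{ib}$ for each set $i\in\mathcal S_b$, and a scalar $c_e$ for each element. Write
$$y_{ib}=\langle\mathbf y_{ib},\mathbf 1\rangle,\quad\mathbf x_i=\sum_b\mathbf y_{ib},\quad x_i=\sum_by_{ib},\quad t_e=\sum_{i\in e}x_i,\quad m_e=\min\{1,t_e\}.$$
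We maximize $\sum_ew_ec_e$ subject to:

**(S1)** $\|\mathbf y_{ib}\|^2=y_{ib}$, and $\langle\mathbf y_{ib},\mathbf y_{ib'}\rangle=0$ for $b\ne b'$;

**(S2)** $\langle\mathbf y_{ib},\mathbf y_{jb'}\rangle\ge0$ and $\langle\mathbf y_{ib},\mathbf x_j\rangle\le y_{ib}$;

**(S3)** $\sum_{i\in\mathcal S_b}\mathbf y_{ib}=L_b\mathbf 1$;

**(S4)** $c_e\le m_e$, and $c_e\le t_e-\langle\mathbf x_i,\mathbf x_{i'}\rangle$ for distinct $i,i'\in e$.

This is a relaxation: take $\mathbf y_{ib}=\mathbf 1$ if $i$ is charged to $b$, take $\mathbf y_{ib}=0$ otherwise, and let $c_e$ indicate that $e$ is covered.

Fix an optimal solution. Discard the pairs with $y_{ib}=0$ and the elements with $m_e=0$. Put $v_i=\mathbf x_i-x_i\mathbf 1$. By (S1), $v_i\perp\mathbf 1$ and $\|v_i\|^2=x_i(1-x_i)$. In particular $x_i\le1$, so $x_i\le m_e$ for $i\in e$. Define the *slack* $\beta_e$ by
$$F_e(x)=\alpha_sc_e+\beta_em_e .$$

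**Lemma 3.1** *We have $\beta_e\ge0$. If $\beta_e$ is sufficiently small in terms of $s$, then $|e|=s$, and for distinct $i,i'\in e$ the quantities $(x_i-1/s)^2$, $\langle\mathbf x_i,\mathbf x_{i'}\rangle$ and $\|\sum_{j\in e}v_j\|^2$ are all $O(\beta_e)$.*

**Proof.** Pad $(x_i)_{i\in e}$ with zeros to length $s$, and drop the subscript $e$. Then
$$\beta m=\Big[(1-t/s)^s-\prod_i(1-x_i)\Big]+\Big[1-(1-t/s)^s-\alpha_sm\Big]+\alpha_s(m-c).$$
The first bracket and the last term are nonnegative. The function $1-(1-t/s)^s$ is increasing and concave on $[0,s]$, and strongly concave on $[0,1]$. So the second bracket is $\Omega(m|t-1|)$. Thus $\beta\ge0$, and both $|t-1|$ and $m-c$ are $O(\beta)$.

For small $\beta$ we have $t\le3/2$, so every $x_i$ except the largest is at most $3/4$. Averaging the largest and the smallest entries shows that the first bracket is at least $4^{1-s}(\max_ix_i-\min_ix_i)^2$. Hence $(x_i-1/s)^2=O(\beta)$ for all $s$ entries, and no padding took place. Finally, (S4) gives $\langle\mathbf x_i,\mathbf x_{i'}\rangle\le t-c=O(\beta)$, and
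$$\Big\|\sum_iv_i\Big\|^2=t-t^2+\sum_{i\ne i'}\langle\mathbf x_i,\mathbf x_{i'}\rangle=O(\beta).\qquad□$$

Call $e$ *tight* if $\beta_e\le\beta_0$. By the choice of $\beta_0$, a tight element satisfies
$$|e|=s,\quad m_e\ge\tfrac12,\quad|x_i-1/s|\le\tau,\quad\langle\mathbf x_i,\mathbf x_{i'}\rangle\le\tau,\quad\Big\|\sum_{j\in e}v_j\Big\|\le\tau \tag{5}$$
for distinct $i,i'\in e$.

Let $P_b(i)=y_{ib}/L_b$, which is a probability distribution on $\mathcal S_b$. Let $r^0_{ib}=\mathbf y_{ib}/y_{ib}-\mathbf 1$. These vectors are orthogonal to $\mathbf 1$, and (S1)–(S3) give
$$\|r^0_{ib}\|^2\le1/y_{ib},\quad\langle r^0_{ib},r^0_{jb'}\rangle\ge-1,\quad|\langle r^0_{ib},v_j\rangle|\le1,\quad\langle r^0_{ib},v_i\rangle=1-x_i, \tag{6}$$
$$\sum_kP_b(k)\,r^0_{kb}=0,\qquad\sum_by_{ib}\,r^0_{ib}=v_i. \tag{7}$$

Some of these vectors are too long for our purposes. Call $(i,b)$ *heavy* if $y_{ib}\ge\tau/d$, and *light* otherwise. For each $i$, the light pairs have total $y$-value at most $\tau$. This is the only place where the bound $d$ on the overlap is used.

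For a heavy pair, set $r_{ib}=r^0_{ib}$. Let $\lambda_b$ be the $P_b$-mass of the light pairs of family $b$. If $\lambda_b<\tau$, set $r_{ib}=0$ for these pairs. Otherwise, set each of their vectors $r_{ib}$ to the $P_b$-weighted average of $r^0_{kb}$ over the light pairs $(k,b)$.

**Lemma 3.2** *The following hold for all indices, where $r$ is any one of the vectors just defined.*

**(R1)** $\|r\|^2\le d/\tau$ *and* $|\langle r,v_j\rangle|\le1$.

**(R2)** $|\sum_kP_b(k)\langle r_{kb},v_j\rangle|\le\tau$ *and* $|\sum_by_{ib}\langle r_{ib},v_j\rangle-\langle v_i,v_j\rangle|\le2\tau$.

**(R3)** $\sum_kP_b(k)|\langle r,r_{kb}\rangle|\le2$.

**(R4)** $\sum_{b,b'}y_{ib}y_{i'b'}|\langle r_{ib},r_{i'b'}\rangle|\le4(x_i+x_{i'})$.

**Proof.** By (7), the sum of $P_b(k)r^0_{kb}$ over the light pairs is the negative of the sum over the heavy pairs. Taking the inner product of the two sums and using (6), we see that its squared length is at most $\lambda_b$. So $\|r_{ib}\|^2\le1/\tau$ for light pairs. Now (R1) and (R2) follow from (6) and (7).

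The vector $r$ is zero or a convex combination of vectors $r^0$. Hence $\langle r,r^0_{kb}\rangle\geq-1$, and so $|\langle r,r^0_{kb}\rangle|\le\langle r,r^0_{kb}\rangle+2$. By (7),
$$\sum_kP_b(k)|\langle r,r^0_{kb}\rangle|\le2,\qquad\sum_by_{ib}|\langle r,r^0_{ib}\rangle|\le3 .$$
The first bound gives (R3) by convexity. By the second, the terms of (R4) that involve a heavy pair sum to at most $3(x_i+x_{i'})$. The terms with two light pairs sum to at most $x_i\cdot\tau\cdot(1/\tau)$. □

### 3.2. Two perturbation schemes

Draw standard Gaussian vectors $g,g'$ and a uniform sign $\sigma$, all independent. Define the *tilts* and their averages by
$$\ell_{ib}=\exp\big(\kappa\langle g,r_{ib}\rangle-\kappa^2\|r_{ib}\|^2/2\big),\qquad Z_b=\sum_kP_b(k)\ell_{kb}.$$
Say that $j$ is *far* from $i$ if $\|v_i-v_j\|>\rho$, and put
$$f_i=\sum_b\ \sum_{j\text{ far from }i}y_{ib}P_b(j),\qquad f_e=\max_{i\in e}f_i .$$
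Each scheme proposes to multiply $y_{ib}$ by $1+\Delta_{ib}$. Scheme I is aimed at elements with small $f_e$, and Scheme II at the others.

**Scheme I.** Let $\iota=\sqrt{-1}$, and define the *waves*
$$H_j=\exp\big(\iota(\omega\langle g,v_j\rangle+\pi/s-\pi/2)\big).$$
Let $N_{ijk}$ be $1$ if $v_i,v_j,v_k$ are pairwise within distance $2\rho$, and $0$ otherwise. Set
$$\Xi_b(i,j,k)=\big(\ell_{ib}-\ell_{kb}-\iota\epsilon\langle r_{ib}-r_{kb},v_j\rangle\big)H_j-\iota\epsilon(1-1/s)(H_i-H_j),$$
$$\Delta_{ib}=\frac18(\ell_{ib}-Z_b)+\frac18\sum_{j,k}P_b(j)P_b(k)N_{ijk}\,\mathrm{Re}\,\Xi_b(i,j,k).$$

**Scheme II.** Call $i$ *balanced* if $|x_i-1/s|\le\tau$. For unbalanced $i$, let $A_i=0$ and $B_i=1$. For balanced $i$ there are two cases.

- If $s=2$, let $A_i=\sigma\langle g,v_i\rangle$ and $B_i=\langle g',v_i\rangle$, both clipped to $[0,1]$.
- If $s\ge3$, let $A_i=\sigma\langle g,\mathbf x_i\rangle$ and $B_i=x_i+\langle g',v_i\rangle$, both clipped to $[-\ln d,\ln d]$.

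Set
$$\Delta_{ib}=\frac18(\ell_{ib}-Z_b)+\theta\sigma\sum_{j\text{ far from }i}P_b(j)(A_iB_j-A_jB_i).$$
The second term has absolute value at most $1/8$. Indeed, $\theta=\zeta$ if $s=2$, and $\theta\le\kappa^{1/5}$ if $s\ge3$.

**The algorithm.** Choose one of the two schemes by a fair coin. Put $y'_{ib}=y_{ib}(1+\Delta_{ib})$ if $Z_b\le2$, and $y'_{ib}=y_{ib}$ otherwise. Let $\bar x_i=\min\{1,\sum_by'_{ib}\}$. Round $\bar x$ to a feasible collection satisfying (P1) and (P2), using [4].

We check that $\bar x$ lies in the matroid polytope. Each $\Delta_{ib}$ is a $P_b$-average of terms that change sign when $i$ is swapped with $j$ or with $k$. So $\sum_iy'_{ib}=L_b$. In Scheme I, the tilts enter only through the expressions $(\ell_{ib}-\ell_{kb})(1+N_{ijk}\mathrm{Re}\,H_j)\ge-2\ell_{kb}$. Thus $\Delta_{ib}\ge-Z_b/4-1/8$ in both schemes, and $y'\ge0$. Scaling down the values $y'_{ib}$ of each $i$ to have sum $\bar x_i$ gives a fractional charging. Integrality of bipartite flows now proves the claim.

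It remains to prove, for every $e$, that
$$\mathbf E[F_e(\bar x)]\ge\alpha_sc_e+\Omega(\epsilon^s)\,m_e . \tag{8}$$
Since $m_e\ge c_e$, this implies Theorem 3.1.

### 3.3. Moment estimates

Let $\delta_i=\sum_by_{ib}\Delta_{ib}$. In Scheme I we have $\delta_i=U_i+(V_i+\overline{V_i})/16$, and in Scheme II we have $\delta_i=U_i+\theta W_i$, where
$$U_i=\frac18\sum_{b,j,k}y_{ib}P_b(j)P_b(k)(\ell_{ib}-\ell_{kb}),\qquad V_i=\sum_{b,j,k}y_{ib}P_b(j)P_b(k)N_{ijk}\,\Xi_b(i,j,k),$$
$$W_i=\sigma\sum_b\ \sum_{j\text{ far from }i}y_{ib}P_b(j)(A_iB_j-A_jB_i).$$
We call $y_{ib}P_b(j)P_b(k)$ the *mass* of the triple $(b,j,k)$ at $i$. These masses sum to $x_i$. The triples with $N_{ijk}=0$ have total mass at most $2f_i$.

Fix an element $e$. Call a quantity *negligible* if it is $O(\kappa^2d^{1/(10s)}m_e)$. A negligible quantity is $o(\epsilon^s)m_e$.

Consider a product of $n$ factors, $1\le n\le2s$, each of the form $U_i$, $V_i$ or $\overline{V_i}$ with $i\in e$. Repetitions are allowed. Expand it by selecting a triple in each factor, and also one of the two waves $H_i,H_j$ in each factor $V_i$ or $\overline{V_i}$. In each term, the selected waves multiply to a constant phase times $\exp(\iota\omega\langle g,q\rangle)$. Here $q$ is a signed sum of at most $n$ of the vectors $v_j$. We call it the *frequency* of the term.

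**Lemma 3.3** *Up to a negligible total error, the expectation of such a product is obtained by making the following substitutions in each term:*
$$\exp(\iota\omega\langle g,q\rangle)\mapsto K(q)\doteq\exp(-\omega^2\|q\|^2/2),\qquad\ell_{kb}\mapsto\exp(\iota\epsilon\langle r_{kb},q\rangle)\ \text{ for every tilt}.$$
*After the substitution, each factor contributes $O(\epsilon)$ times the mass of its triple. In particular, the expectation is $O(\epsilon^nm_e)$ plus a negligible amount. It is negligible if all the factors have the form $U_i$.*

**Proof.** Let $\ell_1,\ell_2,\dots$ be at most $n$ tilts, with vectors $r_1,r_2,\dots$. The Gaussian moment generating function gives
$$\mathbf E\Big[\exp(\iota\omega\langle g,q\rangle)\prod_a\ell_a\Big]=K(q)\cdot\exp\Big(\kappa^2\sum_{a<a'}\langle r_a,r_{a'}\rangle\Big)\cdot\prod_a\exp(\iota\epsilon\langle r_a,q\rangle). \tag{9}$$
The substitution replaces the middle factor by $1$. By (R1), its exponent has absolute value at most $2s^2\kappa^2d/\tau=(\ln d)/(10s)$. So the error is at most
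$$\kappa^2d^{1/(10s)}\sum_{a<a'}|\langle r_a,r_{a'}\rangle| .$$
When the product is fully expanded, each factor supplies a bounded coefficient and at most one tilt, either $\ell_{ib}$ or $\ell_{kb}$. Summing the errors against the masses gives a negligible total, by (R3) and (R4).

By (R1), $|\langle r,q\rangle|\le n$. Hence $\ell_{ib}-\ell_{kb}$ becomes $O(\epsilon)$, and it becomes $0$ if $q=0$. The remaining coefficients are $O(\epsilon)$ by definition. □

The next lemma lets us analyze $x+\delta$ in place of $\bar x$.

**Lemma 3.4** *In either scheme, $\mathbf E|F_e(\bar x)-F_e(x+\delta)|$ is $O(\zeta)m_e$. It is negligible if $e$ is tight.*

**Proof.** Let $D=\max_{i\in e}|\delta_i|$. On the event $D>1/4$, the difference is $O(D^{2s})$. In Scheme I, $\mathbf E[\delta_i^{2s}]$ is negligible by Lemma 3.3 and (4). In Scheme II, $|\delta_i|>1/4$ implies $|\delta_i|\le2|U_i|$, and $\mathbf E[U_i^{2s}]$ is negligible. So this event contributes a negligible amount.

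On the event $D\le1/4$, the difference is $O(\sum_{i\in e}|\bar x_i-x_i-\delta_i|)$. Since $|\Delta_{ib}|\le\ell_{ib}+Z_b+1$, and since $Z_b>2$ implies $(Z_b-1)^2>1$, we have
$$|\bar x_i-x_i-\delta_i|\le\sum_by_{ib}(\ell_{ib}+Z_b+1)(Z_b-1)^2+\max\{0,x_i+\delta_i-1\}.$$
By (9) with $q=0$ and (R3), $\mathbf E[\ell\,(Z_b-1)^2]=O(\kappa^2d^{1/(10s)})$ whenever $\ell$ is a tilt or the constant $1$. Hence the sum over $b$ has negligible expectation.

On the event $D\le1/4$, the last term vanishes unless $x_i>3/4$. In that case $e$ is not tight, $m_e>3/4$, and the term has expectation at most $\mathbf E[\delta_i^2]^{1/2}=O(\zeta)$. □

Define the *gain* of a scheme on $e$ to be
$$G_e=\mathbf E[F_e(x+\delta)]-F_e(x)=-\sum_{\emptyset\ne T\subseteq e}\ \prod_{i\in e\setminus T}(1-x_i)\cdot\mathbf E\Big[\prod_{i\in T}(-\delta_i)\Big]. \tag{10}$$

### 3.4. Analysis of Scheme I

**Lemma 3.5** *In Scheme I:*

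*(i) $|G_e|=O(\zeta)m_e$ for every $e$;*

*(ii) $|G_e|=O(\epsilon^s)$ if $e$ is tight;*

*(iii) $G_e\ge\Omega(\epsilon^s)$ if $e$ is tight, $f_e\le\rho$, and $\|\sum_{i\in e}v_i\|\le1/\omega$.*

**Proof.** Part (i) follows from (10) and Lemma 3.3. Suppose that $e$ is tight, and apply Lemma 3.3 to each product in (10).

Because of the factors $N_{ijk}$, the frequency of a nonzero term is within $2s\rho$ of $\sum_{i\in e}a_iv_i$. Here $a_i$ is $1$ if the factor $V_i$ is present, $-1$ if $\overline{V_i}$ is present, and $0$ otherwise. By (5),
$$\Big\|\sum_{i\in e}a_iv_i\Big\|^2=\frac1s\sum_ia_i^2-\Big(\frac1s\sum_ia_i\Big)^2+O(\tau).$$
Unless all the $a_i$ are equal, this is at least $1/(2s)-O(\tau)$. Then $K(q)\le\exp(-\Omega(\omega^2))$, and such terms are negligible. The terms with all $a_i=0$ are negligible by Lemma 3.3. So, up to a negligible error,
$$G_e=-2\cdot16^{-s}\ \mathrm{Re}\ \mathbf E\Big[\prod_{i\in e}(-V_i)\Big]. \tag{11}$$
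This proves (ii).

For (iii), group the terms of (11) by the set $J$ of those $i\in e$ whose factor selects the wave $H_j$ rather than $H_i$.

**Case I: $J=\emptyset$.** The frequency is $\sum_{i\in e}v_i$. The phases multiply to $(\iota\exp(\iota\pi/s-\iota\pi/2))^s=-1$. So these terms contribute
$$-\epsilon^s(1-1/s)^s\,K\Big(\sum_{i\in e}v_i\Big)\prod_{i\in e}n_i$$
to the expectation, where $n_i\ge x_i-2\rho$ is the mass of the triples with $N_{ijk}=1$. By hypothesis, the factor $K$ is at least $\exp(-1/2)$. The contribution is therefore at most $-\Omega(\epsilon^s)$, with a constant that does not depend on $\rho$.

**Case II: $J\ne\emptyset$.** Fix $i\in J$. Fix the triples in all the other factors, each with indicator $N$ equal to $1$, and let the triple $(b,j,k)$ at $i$ vary. The frequency is $q=v_j-v_i+w$, where $w$ is the sum of $v_i$ and the $s-1$ vectors selected in the other factors. Thus $w$ is fixed, and $\|w\|\le2s\rho$ by (5).

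After the substitution, the coefficient of $H_j$ in $\Xi_b(i,j,k)$ is
$$\iota\epsilon\Big[\big(1-1/s-\langle r_{ib},v_i\rangle\big)+\langle r_{ib},w\rangle-\langle r_{kb},w-v_i\rangle\Big]+O(\epsilon^2).$$
The coefficients from the other factors, together with $K(q)$, multiply to $O(\epsilon^{s-1})$. They depend on $j$ but not on $k$. We now sum each of the three parts of the bracket over the triples with $N_{ijk}=1$, weighted by mass.

- The first part equals $x_i-1/s$ on heavy pairs, by (6). It is bounded on light pairs. Its absolute values sum to $O(\tau)$.
- In the second part, the light pairs contribute $O(\tau)$. The heavy pairs contribute at most $\sum_b|\langle\mathbf y_{ib},w\rangle|$. This is at most $\|w\|$, because every signed sum of the vectors $\mathbf y_{ib}$ has length $\sqrt{x_i}$, by (S1).
- In the third part, sum over $k$ before taking absolute values. Without the indicator $N_{ijk}$, the total would be $O(\tau)$ by (R2). The indicator changes it by $O(f_i)$.

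Summing over the triples in the other factors, we find that the terms of Case II total $O((\rho+\epsilon)\epsilon^s)$. For small $\rho$ they are dominated by Case I, and (11) gives (iii). □

### 3.5. Analysis of Scheme II

The variables $A_i$ and $B_i$ have bounded moments of each fixed order, and the $B_i$ are independent of $(g,\sigma)$. We need two more properties.

**(F1)** For all $i,j$, both $\mathbf E[A_iA_j]$ and $\mathbf E[B_iB_j]$ are at least $-O(d^{-2})$. If $i,j$ are distinct members of a tight $e$, both are $O(\beta_e+d^{-2})$.

**(F2)** There are $a_*,b_*>0$, depending only on $s$, such that for each balanced $j$ and each tilt $\ell$ with vector $r$,
$$\mathbf E[\ell\,\sigma A_j]=\kappa\big(a_*\langle r,v_j\rangle+O(\tau)\big),\qquad\mathbf E[B_j]=b_*+O(\tau).$$

To verify these, note that weighting by $\ell$ shifts $g$ by $\kappa r$. This shifts both $\langle g,v_j\rangle$ and $\langle g,\mathbf x_j\rangle$ by $\kappa\langle r,v_j\rangle$, which is at most $\kappa$ in absolute value.

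Suppose that $s\ge3$. Clipping changes each of the expectations by $O(d^{-2})$. Without clipping, $\mathbf E[A_iA_j]=\mathbf E[B_iB_j]=\langle\mathbf x_i,\mathbf x_j\rangle\ge0$ and $\mathbf E[B_j]=x_j$ for balanced $i,j$. So (F1) follows from Lemma 3.1, and (F2) holds with $a_*=1$ and $b_*=1/s$.

Suppose that $s=2$. All the variables are nonnegative. For balanced $i,j$ we have $A_iA_j\le\langle g,v_i+v_j\rangle^2$, and likewise for $B_iB_j$ with $g'$. So (F1) again follows from Lemma 3.1. The mean of a Gaussian clipped to $[0,1]$ is a smooth function of its mean and its variance, and here the variance is $1/4+O(\tau)$. This gives (F2), with $a_*$ the probability that a centered Gaussian of variance $1/4$ lies in $[0,1]$, and $b_*$ its clipped mean.

**Lemma 3.6** *In Scheme II, $|G_e|=O(\zeta)m_e$ for every $e$. If $e$ is tight, then*
$$G_e\ge\Omega(\rho^2)\,\kappa\theta f_e-O(\zeta^2)\beta_e-o(\epsilon^s).$$

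**Proof.** Expand (10) into products of factors $U_i$ and $\theta W_i$. For each fixed $n$, the $n$-norm of $W_i$ is $O(f_i)$, and $f_i\le m_e$. Products of $U$-factors alone have negligible expectation. Every other product has expectation $O(\theta)m_e$ by Hölder's inequality. This proves the first claim.

Let $e$ be tight. We first dispose of the error terms.

- A product with at least two $U$-factors is negligible. This is because $|\theta W_i|\le1$, and $\mathbf E|U_i|^n\le\mathbf E[U_i^2+U_i^{2s}]$ for $2\le n\le s$. A single $U_i$ has mean zero.
- A product with one $U$-factor and at least two $W$-factors occurs only if $s\ge3$. By Cauchy–Schwarz, it contributes $O(\theta^2\kappa d^{1/(20s)})$. This is $o(\epsilon^s)$, by (4) and the bound $\theta\le\kappa^{1/5}$.
- A product of an odd number of $W$-factors alone has mean zero, since $\sigma$ is independent of $(\sigma g,g')$.
- A product of four or more $W$-factors alone occurs only if $s\ge4$. In that case $\theta^3\le\zeta\kappa$, so it contributes $O(\theta^4f_e)=O(\zeta)\kappa\theta f_e$.

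Two kinds of products remain, and both enter (10) with a negative coefficient. The first is $\theta^2W_iW_{i'}$. The expectation of $(A_iB_j-A_jB_i)(A_{i'}B_{j'}-A_{j'}B_{i'})$ equals
$$\mathbf E[A_iA_{i'}]\mathbf E[B_jB_{j'}]+\mathbf E[A_jA_{j'}]\mathbf E[B_iB_{i'}]-\mathbf E[A_iA_{j'}]\mathbf E[B_jB_{i'}]-\mathbf E[A_jA_{i'}]\mathbf E[B_iB_{j'}].$$
By (F1), this is at most $O(\beta_e+d^{-2})$ for all $j,j'$. So these products lower $G_e$ by at most $O(\zeta^2)\beta_e+o(\epsilon^s)$.

The second kind is $\theta U_{i'}W_i$. Fix $i\in e$, which is balanced by (5), and let
$$\widetilde U=\sum_{i'\in e\setminus\{i\}}U_{i'}\prod_{k\in e\setminus\{i,i'\}}(1-x_k).$$
The products in question add $-\theta\,\mathbf E[\widetilde UW_i]$ to $G_e$. For balanced $j$, (F2) and (R2) give
$$8\,\mathbf E[U_{i'}\sigma A_j]=\kappa\big(a_*\langle v_{i'},v_j\rangle+O(\tau)\big).$$
By (5), $\sum_{i'\in e\setminus\{i\}}v_{i'}$ is within $\tau$ of $-v_i$. Hence, with $a'=a_*(1-1/s)^{s-2}/8$,
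$$-\mathbf E[\widetilde U\sigma A_j]=\kappa\big(a'\langle v_i,v_j\rangle+O(\tau)\big).$$

Now let $j$ be far from $i$, and consider $-\mathbf E[\widetilde U\sigma(A_iB_j-A_jB_i)]$. If $j$ is unbalanced, it equals $\kappa(a'\|v_i\|^2+O(\tau))$. If $j$ is balanced, it equals $\kappa(a'b_*\langle v_i,v_i-v_j\rangle+O(\tau))$, and
$$2\langle v_i,v_i-v_j\rangle=\|v_i-v_j\|^2+\|v_i\|^2-\|v_j\|^2\ge\rho^2-2\tau .$$
As $\tau\ll\rho^2$, it is at least $\Omega(\rho^2)\kappa$ in both cases. Thus $-\theta\,\mathbf E[\widetilde UW_i]\ge\Omega(\rho^2)\kappa\theta f_i$. Summing over $i\in e$, and using $\zeta\ll\rho^2$ to absorb the products of four or more $W$-factors, completes the proof. □

### 3.6. Combining the schemes

**Proof of Theorem 3.1.** We prove (8). Let $G_e^{\mathrm I}$ and $G_e^{\mathrm{II}}$ be the gains of the two schemes. Up to the error in Lemma 3.4,
$$\mathbf E[F_e(\bar x)]-\alpha_sc_e=\beta_em_e+\tfrac12\big(G_e^{\mathrm I}+G_e^{\mathrm{II}}\big).$$
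If $e$ is not tight, the left side is therefore at least $(\beta_0-O(\zeta))m_e\ge\beta_0m_e/2$, which suffices.

If $e$ is tight, then $m_e\ge1/2$. By Lemmas 3.4 and 3.6 and by (4), the left side is at least
$$\frac{\beta_e}4+\Omega(\rho^2)f_e\,\frac{\epsilon^s}\zeta+\frac12G_e^{\mathrm I}-o(\epsilon^s). \tag{12}$$
Suppose that $\beta_e\ge\epsilon^s/\zeta$ or $f_e>\rho$. Then the first two terms sum to at least $\Omega(\rho^3)\epsilon^s/\zeta$, while $G_e^{\mathrm I}\ge-O(\epsilon^s)$ by Lemma 3.5(ii). For small $\zeta$, (12) is at least $\epsilon^s$.

Otherwise $f_e\le\rho$, and Lemma 3.1 and (4) give
$$\omega^2\Big\|\sum_{i\in e}v_i\Big\|^2=O(\omega^2\epsilon^s/\zeta)=O(\zeta^{s+1})\le1 .$$
So Lemma 3.5(iii) applies, and (12) is at least $\Omega(\epsilon^s)$. □
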